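\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Var}{Var}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\zero}{\mathbf{0}}

\title{The least that is gained by perspective, in every dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider the disjunction $\x\in\{\zero\}\cup K$, modeled with a binary indicator and carrying a convex cost $f(\x)$. For $f(x)=x^p$ on a positive interval, Lee, Skipper and Speakman proved that the perspective relaxation removes at least the fraction $2/(p+4)$ of the volume of the na\"{\i}ve relaxation. Xu and Lee obtained lower bounds for powers of a linear form on simplices and boxes.

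We determine the best possible fraction over \emph{all} compact convex domains of any given dimension $d$, for four classes of convex $p$-homogeneous costs: superadditive functions, nondecreasing functions, even functions, and sums of even powers of linear forms. The results also cover every pair of power-cone relaxations between the na\"{\i}ve and the perspective relaxation. For the last class, we find the best constant in the inequality $h_p(\x)\ge c\sum_i x_i^p$ for complete homogeneous symmetric polynomials, for every even degree and every number of variables. We also give lower and upper bounds for costs that are not homogeneous.
\end{abstract}

\noindent\textbf{Keywords} mixed-integer nonlinear optimization $\cdot$ perspective $\cdot$ volume $\cdot$ concave envelope $\cdot$ power cone $\cdot$ complete homogeneous symmetric polynomial

\section*{Introduction}

\subsubsection*{Background.}
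In many mixed-integer nonlinear models, a binary variable switches a group of activities on or off. The activity levels $\x$ lie in a convex set $K$ in the first case and vanish in the second, and they incur a convex cost $f(\x)$. The perspective reformulation gives the convex hull of this disjunction \cite{FG,GL}, but it usually calls for a conic solver. The na\"{\i}ve relaxation keeps the inequality $y\ge f(\x)$ as it stands. It is easier to work with, and one wants to know how much weaker it is.

Following Lee and Morris \cite{LM}, we compare relaxations by volume. The \emph{cut-off ratio} is the fraction of the na\"{\i}ve relaxation that lies outside the perspective relaxation. For $f(x)=x^p$, $p>1$, on an interval $[\ell,u]$ with $\ell>0$, Lee, Skipper and Speakman \cite{LSS} computed the volumes of the relaxations based on $yz^q\ge x^p$, $0\le q\le p-1$. They deduced a sharp lower bound on the fraction removed in passing from one value of $q$ to a larger one. In particular, the cut-off ratio is at least $2/(p+4)$. For exponential costs, they showed that it can be arbitrarily small. Piecewise-linear under-estimators were then treated in \cite{LSSX}.

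The closest work to ours is by Xu and Lee, who extended the volume formulae for the na\"{\i}ve and perspective relaxations to simplices \cite{XLs} and polytopes \cite{XLb}. For $f(\x)=(\mathbf c'\x)^p$ on a simplex, they bounded the cut-off ratio from below when $\mathbf c'\x$ is nonnegative on the simplex, and when $p$ is even \cite[\S4.1]{XLs}. Boxes are studied in \cite{XLb}. The even case rests on Hunter's inequality \cite{Hunter} for the complete homogeneous symmetric polynomial $h_p$, which gives
\begin{equation}\label{eq:hunter}
h_p(\x)\ge \frac{1}{2^{p/2}(p/2)!}\sum_i x_i^p .
\end{equation}
Xu and Lee noted that this constant can be improved in some small cases. Garcia and Vol\v{c}i\v{c} \cite{GV} found the optimal constants for the noncommutative analogue of \eqref{eq:hunter}, and they pointed out that these are not tight for real variables. Brazitikos and Pandis \cite{BP} minimized $h_p$ on the Euclidean sphere (in even dimension) and on the $\ell_\infty$ sphere. The problem that governs the cut-off ratio is minimization on the $\ell_p$ sphere.

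\subsubsection*{Our contribution and organization.}
We extend the sharp bound of \cite{LSS} to arbitrary compact convex domains of dimension $d$, and to whole classes of convex $p$-homogeneous costs. For each class in the table below, we find the exact minimum of the cut-off ratio for every $d$, together with a cost that attains it. We do the same for every pair of exponents $q$. The table shows how the minimum behaves as $d\to\infty$; the constant $\kappa_p$ is the minimum of the Taylor polynomial of $e^{-s}$ of degree $p$.
\[
\begin{array}{lll}
\text{class of costs}&\text{exponents}&\text{least cut-off ratio, asymptotically}\\ \hline
\text{superadditive}&p>1&(p-1)\,\Gamma(p+1)\,d^{-p}\\
\text{sums of $p$-th powers of linear forms}&p\text{ even}&(p-1)\,p!\,\kappa_p\,d^{-p}\\
\text{nondecreasing}&p>1&(p-1)\,(\ln d)^p\,d^{-p-1}\\
\text{even ($p$-th powers of seminorms)}&p>1&(p-1)\,2^{-p}(\ln d)^p\,d^{-p-1}
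\end{array}
\]
The bound of \cite{LSS} is the case $d=1$ of the first class. All four minima are attained on the standard $d$-simplex in $\R^{d+1}$. If only full-dimensional domains are admitted, our bounds remain exact for the first class and for quadratic forms, and they are asymptotically exact in all cases.

In \S\ref{sec:sets}, we define the relaxations. In \S\ref{sec:vol}, we express their volumes through two integrals, and we show that simplices are the worst domains. In \S\ref{sec:hom}, we settle the superadditive, nondecreasing and even classes (Theorem~\ref{thm:three}). In \S\ref{sec:pow}, we find the best constant in \eqref{eq:hunter} (Theorem~\ref{thm:chs}), which settles the remaining class (Theorem~\ref{thm:pow}). The asymptotic formulae are derived in \S\ref{sec:asy}. In \S\ref{sec:gen}, we drop homogeneity. For nondecreasing, uniformly superlinear costs, we show that a positive lower bound exists exactly when the growth is at most polynomial in a uniform sense. We also show that the cut-off ratio never exceeds $1/2$ when $\zero\in K$. In \S\ref{sec:conc}, we list what remains open.

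\subsubsection*{Notation and some standard facts.}
Vectors are in boldface, $\e_i$ is a unit vector, and a prime denotes transposition. We write $t_+:=\max\{t,0\}$ and $\Delta_d:=\conv\{\e_0,\dots,\e_d\}\subset\R^{d+1}$. A function $f$ is \emph{$p$-homogeneous} if $f(t\x)=t^pf(\x)$ for $t\ge0$. Throughout, $\xi_0,\xi_1,\dots$ are independent exponential random variables of mean 1, and $\bm\xi:=(\xi_0,\dots,\xi_d)$. The following fact is classical.

\begin{lemma}\label{lem:dir}
Let $G:=\xi_0+\dots+\xi_d$. Then $\bm\lambda:=\bm\xi/G$ is uniform on $\Delta_d$ and independent of $G$, and $\E G^p=\Gamma(d+p+1)/d!$ for $p>0$.
\end{lemma}

\section{Our sets}\label{sec:sets}

Let $C\subseteq\R^n$ be a closed convex cone, such as $\R^n_+$ or $\R^n$. We always assume that $f:C\to\R$ is continuous and convex, with $f(\zero)=0$. A \emph{domain} is a compact convex set $K\subset C$ of dimension $d\ge1$. We allow $d<n$, as happens when the activities satisfy a budget equation. Let $\mu$ be the concave envelope of $f$ on $K$, that is, the function whose graph is the upper boundary of $\conv\{(\x,f(\x)):\x\in K\}$. On a simplex, $\mu$ is the affine function that agrees with $f$ at the vertices.

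The \emph{perspective relaxation} is
\[
S^*_f(K):=\{\zero\}\cup\{(\x,y,z):0<z\le1,\ \x\in zK,\ zf(\x/z)\le y\le z\mu(\x/z)\}.
\]
We compare it with
\[
S^q_f(K):=\{\zero\}\cup\{(\x,y,z):0<z\le1,\ \x\in zK,\ z^{-q}f(\x)\le y\le z\mu(\x/z)\}.
\]
The \emph{na\"{\i}ve relaxation} is $S^0_f(K)$. We use other values $q\in[0,p-1]$ only when $f$ is nonnegative and $p$-homogeneous, with $p>1$. Then $f^{1/p}$ is the gauge of the convex set $\{f\le1\}$, and the lower bound on $y$ is the convex constraint $f(\x)^{1/p}\le y^{1/p}z^{q/p}$. These sets shrink as $q$ increases, and $S_f^{p-1}(K)=S^*_f(K)$. For $K=[\ell,u]$, they are the sets of \cite{LSS} with the secant as upper bound.

Integrals over $K$ are with respect to $d$-dimensional Lebesgue measure. By $\vol$ we mean the integral over $z$ of the $(d+1)$-dimensional measures of the slices. This is ordinary volume if $d=n$. Otherwise, it is $(d+2)$-dimensional volume up to a factor that depends only on the affine hull of $K$ and cancels in ratios. Whenever the denominators are positive, we put
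\[
\rho(f,K):=1-\frac{\vol S^*_f(K)}{\vol S^0_f(K)},\qquad
\rho_{q_1,q_2}(f,K):=1-\frac{\vol S^{q_2}_f(K)}{\vol S^{q_1}_f(K)}\quad(0\le q_1<q_2\le p-1).
\]
Thus $\rho$ is the cut-off ratio, and $\rho=\rho_{0,p-1}$ in the homogeneous case. In statements about ratios, we exclude the trivial case in which $f$ vanishes on $K$.

\section{The volumes, and the reduction to a simplex}\label{sec:vol}

We begin by slicing along $z$. This calculation is due to Xu and Lee \cite{XLs,XLb}, who carried it out for $S^0_f$ and $S^*_f$ on polytopes.

\begin{proposition}\label{prop:vol}
We have
\[
\vol S^*_f(K)=\frac1{d+2}\int_K(\mu-f),\qquad
\vol S^q_f(K)=\frac1{d+2}\int_K\mu-\int_0^1z^{d-q}\int_Kf(z\x)\,d\x\,dz .
\]
\end{proposition}

\begin{proof}
Parametrize $zK$ by $z\x$, with $\x\in K$; the Jacobian is $z^d$. Over this point, $y$ ranges over an interval of length $z\mu(\x)-zf(\x)$ in the first set, and of length $z\mu(\x)-z^{-q}f(z\x)$ in the second. Both lengths are nonnegative, because $z^{-q}f(z\x)\le zf(\x)\le z\mu(\x)$. Now integrate.
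\end{proof}

For $f\ge0$, let
\[
\alpha(f,K):=\frac{\int_Kf}{\int_K\mu}\in(0,1].
\]
If $f$ is also $p$-homogeneous, then the double integral in Proposition~\ref{prop:vol} equals $\int_Kf/(d+p+1-q)$. Therefore
\begin{equation}\label{eq:R}
\rho_{q_1,q_2}(f,K)=R(\alpha(f,K)),\qquad
R(\alpha):=\frac{(d+2)(q_2-q_1)}{(d+p+1-q_2)\left(\frac{d+p+1-q_1}{\alpha}-(d+2)\right)} .
\end{equation}
The function $R$ is increasing on $(0,1]$, so our task is to minimize $\alpha$.

The concave envelope is rarely available in closed form, but the next lemma makes it unnecessary. The link between concave envelopes and triangulations is standard (see \cite{TRX}), and Xu and Lee \cite{XLb} summed simplex estimates over Kuhn's triangulation of a box.

\begin{lemma}\label{lem:red}
Suppose that $f\ge0$, $a\ge0$, and
\[
\E f\Big(\sum_{i=0}^d\lambda_i\bv_i\Big)\ge\frac a{d+1}\sum_{i=0}^df(\bv_i)\qquad\text{for all }\bv_0,\dots,\bv_d\in K .
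\]
Then $\alpha(f,K)\ge a$.
\end{lemma}

\begin{proof}
Take finite sets $V_1\subseteq V_2\subseteq\cdots\subset K$ whose union is dense in $K$, with $P_k:=\conv V_k$ of dimension $d$. Write
\[
H_k:=\conv\{(\bv,0),(\bv,f(\bv)):\bv\in V_k\}=\{(\x,y):\x\in P_k,\ 0\le y\le\mu_k(\x)\}.
\]
The function $\mu_k$ is concave and piecewise affine. Its maximal affine pieces are polytopes, and each of their vertices $\bv$ belongs to $V_k$ and satisfies $\mu_k(\bv)=f(\bv)$. Triangulate each piece without adding vertices. On each resulting $d$-simplex $T$, the hypothesis says that $\int_Tf\ge a\int_T\mu_k$. Summing, we get $\int_Kf\ge a\int_{P_k}\mu_k$.

The last integral is the $(d+1)$-dimensional measure of $H_k$. The sets $H_k$ increase to a convex set whose closure is $\{(\x,y):\x\in K,\ 0\le y\le\mu(\x)\}$, by continuity of $f$. A convex set has the same measure as its closure, so $\int_{P_k}\mu_k\to\int_K\mu$.
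\end{proof}

Let
\[
\beta_{d,p}:=\frac{(d+1)!\,\Gamma(p+1)}{\Gamma(d+p+1)} .
\]

\begin{corollary}\label{cor:red}
Let $f$ be nonnegative and $p$-homogeneous, with $p>1$. Suppose that $c>0$ and
\begin{equation}\label{eq:c}
\E f\Big(\sum_{i=0}^d\xi_i\bv_i\Big)\ge c\,\Gamma(p+1)\sum_{i=0}^df(\bv_i)\qquad\text{for all }\bv_0,\dots,\bv_d\in K .
\end{equation}
Then $\rho_{q_1,q_2}(f,K)\ge R(\beta_{d,p}\,c)$. Equality holds if $K$ is a simplex whose vertices give equality in \eqref{eq:c}.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:dir}, the left side of \eqref{eq:c} is $\E G^p\cdot\E f(\sum_i\lambda_i\bv_i)$. So \eqref{eq:c} is the hypothesis of Lemma~\ref{lem:red} with $a=\beta_{d,p}c$, and the bound follows from \eqref{eq:R}. On a simplex, the mean of $\mu$ is the mean of $f$ over the vertices, which gives the last statement.
\end{proof}

\section{Convex homogeneous functions}\label{sec:hom}

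Nonnegativity and homogeneity alone give no positive bound. Indeed, for $\epsilon>0$ and $f(\x):=(\epsilon x_0-x_1-\dots-x_d)_+^p$, we have $\alpha(f,\Delta_d)\le(d+1)\Pr[\lambda_0>1/(1+\epsilon)]$, which tends to 0 with $\epsilon$. We therefore consider three classes of nonnegative convex $p$-homogeneous functions, with $n$ and $C$ arbitrary.
\begin{itemize}
\item $\mathcal A$ consists of the \emph{superadditive} functions: $f(\x+\w)\ge f(\x)+f(\w)$ for $\x,\w\in C$. Examples on $\R^n_+$ are $\sum_k(\mathbf c_k'\x)^p$ with $\mathbf c_k\ge\zero$, and convex forms with nonnegative coefficients.
\item $\mathcal M$ consists of the \emph{nondecreasing} functions: $f(\x+\w)\ge f(\x)$ for $\x,\w\in C$. It contains $\mathcal A$.
\item $\mathcal E$ consists of the \emph{even} functions on $C=\R^n$. These are the $p$-th powers of seminorms.
\end{itemize}
On $\R^{d+1}$, define the seminorms $N_t(\x):=\max_i|x_i-t\sum_{j\ne i}x_j|$, and put
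\[
c^{\mathcal A}_{d,p}:=1,\qquad
c^{\mathcal M}_{d,p}:=\frac1{d+1}\sum_{k=1}^{d+1}\binom{d+1}k\frac{(-1)^{k-1}}{k^p},\qquad
c^{\mathcal E}_{d,p}:=\min_{0\le t\le1}\frac{\E N_t(\bm\xi)^p}{(d+1)\Gamma(p+1)} .
\]

\begin{theorem}\label{thm:three}
Let $d\ge1$, $p>1$, $0\le q_1<q_2\le p-1$, and $\mathcal F\in\{\mathcal A,\mathcal M,\mathcal E\}$. For every $f\in\mathcal F$ and every domain $K$ of dimension $d$,
\[
\rho_{q_1,q_2}(f,K)\ge R\big(\beta_{d,p}\,c^{\mathcal F}_{d,p}\big).
\]
Equality holds on $K=\Delta_d$ for $f=\sum_ix_i^p$ in $\mathcal A$, for $f=\max_ix_i^p$ in $\mathcal M$, and for $f=N_t^p$ in $\mathcal E$, where $t$ attains the minimum above.
\end{theorem}

\begin{proof}
We verify \eqref{eq:c} for each class, with equality for the stated function and $\bv_i=\e_i$.

For $f\in\mathcal A$, we have $f(\sum_i\xi_i\bv_i)\ge\sum_i\xi_i^pf(\bv_i)$ and $\E\xi_i^p=\Gamma(p+1)$. The stated function gives equality.

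For $f\in\mathcal M$, let $X:=\max_i\xi_i$, attained at the index $I$. By symmetry, $I$ is uniform and independent of $X$. Because $f(\sum_i\xi_i\bv_i)\ge f(X\bv_I)=X^pf(\bv_I)$, we obtain
\[
\E f\Big(\sum_i\xi_i\bv_i\Big)\ge\frac{\E X^p}{d+1}\sum_if(\bv_i),
\]
again with equality for the stated function. By the binomial theorem,
\[
\E X^p=\int_0^\infty ps^{p-1}\big(1-(1-e^{-s})^{d+1}\big)\,ds=(d+1)\Gamma(p+1)\,c^{\mathcal M}_{d,p}.
\]

For $f\in\mathcal E$, there is nothing to prove if $\sum_if(\bv_i)=0$, so we scale $f$ to make this sum $d+1$. Averaging over the permutations $\pi$ of $\{0,\dots,d\}$, define
\[
N(\x)^p:=\frac1{(d+1)!}\sum_\pi f\Big(\sum_ix_i\bv_{\pi(i)}\Big),\qquad \x\in\R^{d+1}.
\]
The right side is even, convex and $p$-homogeneous. Hence $N$ is a permutation-invariant seminorm. It satisfies $N(\e_i)=1$ and $\E N(\bm\xi)^p=\E f(\sum_i\xi_i\bv_i)$.

Choose a linear functional $L$ with $L(\e_0)=1$ and $|L|\le N$. Averaging $L$ over the permutations that fix the index 0 preserves both properties, and it gives $L(\x)=x_0-t\sum_{j\ne0}x_j$ with $|t|\le N(\e_1)=1$. By permutation invariance, $N\ge N_t$. If $t<0$, then $N_t(\bm\xi)\ge N_0(\bm\xi)$. So in all cases $\E N(\bm\xi)^p\ge\min_{0\le t\le1}\E N_t(\bm\xi)^p$, which is \eqref{eq:c}. Finally, $N_t(\e_i)=1$ for $0\le t\le1$, so the minimizing $N_t^p$ gives equality.
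\end{proof}

For $d=1$, we have $\beta_{1,p}=2/(p+1)$, and the bound for $\mathcal A$ becomes
\[
\frac{6(q_2-q_1)}{(p-q_2+2)\,(p^2+3p-q_1(p+1)-4)},
\]
which is the bound of \cite{LSS}. For general $d$, the bound for $\mathcal A$ shows that the estimate of \cite{XLs} for a nonnegative linear form on a simplex holds for every superadditive cost on every domain.

\section{Sums of even powers of linear forms}\label{sec:pow}

In this section, $p\ge2$ is an even integer, and $\mathcal P\subseteq\mathcal E$ is the class of finite sums $\sum_k(\mathbf c_k'\x)^p$, with no restriction on signs. For $p=2$, it is the class of all convex quadratic forms.

\subsection{Complete homogeneous symmetric polynomials.}
Let $h_k(\x)$ be the sum of all monomials of degree $k$ in the entries of $\x$. Equivalently, it is the coefficient of $\theta^k$ in $\prod_i(1-x_i\theta)^{-1}$. We write $h_k(\x,s,t)$ when the entries $s,t$ are appended to $\x$. The following standard identities (see \cite{Hunter,BP}) follow from the generating function and from $\E\xi_i^j=j!$:
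\begin{gather}
h_k(\x,t)=h_k(\x)+t\,h_{k-1}(\x,t)=\textstyle\sum_{j=0}^kt^{k-j}h_j(\x),\label{eq:h1}\\
h_k(\x,s)-h_k(\x,t)=(s-t)\,h_{k-1}(\x,s,t),\qquad \partial_ih_k(\x)=h_{k-1}(\x,x_i),\label{eq:h2}\\
k!\,h_k(\x)=\E\big(\textstyle\sum_ix_i\xi_i\big)^k.\label{eq:h3}
\end{gather}
In particular, $h_k(\x)>0$ when $k$ is even and $\x\ne\zero$. Define
\begin{equation}\label{eq:min}
c^{\mathcal P}_{d,p}:=\min_{\x\in\R^{d+1}\setminus\{\zero\}}\frac{h_p(\x)}{\sum_ix_i^p}.
\end{equation}
The vector $(1,-1,0,\dots,0)$ shows that $0<c^{\mathcal P}_{d,p}\le1/2$. A minimizer has both positive and negative entries, because otherwise its quotient would be at least 1.

Put $m:=p-2$ and $\gamma:=p\,c^{\mathcal P}_{d,p}\le p/2$. The function $F(\x):=h_p(\x)-c^{\mathcal P}_{d,p}\sum_ix_i^p$ is nonnegative, and it vanishes at a minimizer $\x$ of \eqref{eq:min}. As in Hunter's argument on the Euclidean sphere, we write down $\nabla F(\x)=\zero$ and take divided differences using \eqref{eq:h2}:
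\begin{align}
h_{m+1}(\x,x_i)&=\gamma\,x_i^{m+1}&&\text{for all }i,\label{eq:s1}\\
h_m(\x,x_i,x_j)&=\gamma\,h_m(x_i,x_j)&&\text{whenever }x_i\ne x_j.\label{eq:s2}
\end{align}
We combine these equations with the second-order conditions to determine the signs of a minimizer.

\begin{lemma}\label{lem:sign}
For even $p\ge4$, every minimizer of \eqref{eq:min} has exactly one positive entry or exactly one negative entry.
\end{lemma}

\begin{proof}
Let $\x$ be a minimizer, and let $\mathbf M:=\nabla^2F(\x)$. Then $\mathbf M$ is positive semidefinite, and $\mathbf M\x=(p-1)\nabla F(\x)=\zero$. Put
\[
L_{ij}:=h_m(x_i,x_j),\qquad \delta_i:=h_m(\x,x_i,x_i)-\gamma L_{ii},\qquad Q(t):=\sum_jx_j\,h_m(t,x_j).
\]
Note that $L_{ii}=(m+1)x_i^m$. By \eqref{eq:h2}, we have $M_{ij}=h_m(\x,x_i,x_j)$ for $i\ne j$, and $M_{ii}=2h_m(\x,x_i,x_i)-\gamma L_{ii}$. With \eqref{eq:s2}, this gives
\[
M_{ij}-\gamma L_{ij}=
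\begin{cases}
2\delta_i,&i=j,\\
\delta_i,&i\ne j\text{ and }x_i=x_j,\\
0,&x_i\ne x_j.
\end{cases}
\]
If the value $x_i$ occurs $k_i$ times in $\x$, then row $i$ of $\mathbf M\x=\zero$ reads
\begin{equation}\label{eq:row}
\gamma\,Q(x_i)=-(k_i+1)\,x_i\delta_i .
\end{equation}

We claim that if $i\ne j$ and $x_ix_j>0$, then $\delta_i\ge0$ or $\delta_j\ge0$. When $x_i=x_j$, this follows from $(\e_i-\e_j)'\mathbf M(\e_i-\e_j)=2\delta_i$. When $x_i\ne x_j$, the AM--GM inequality gives $L_{ij}^2\ge L_{ii}L_{jj}$. If $\delta_i,\delta_j<0$, we would then have $M_{ii}M_{jj}<\gamma^2L_{ii}L_{jj}\le M_{ij}^2$, which is impossible. This proves the claim.

Now suppose that $\x$ has at least two positive and at least two negative entries. By the claim and \eqref{eq:row}, one of the two smallest positive entries, say $t$, satisfies $Q(t)\le0$. Likewise, one of the two negative entries nearest to zero, say $-s$, satisfies $Q(-s)\ge0$. Replacing $\x$ by $-\x$ if necessary, and scaling, we may assume that $t=1\ge s>0$.

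Let $a\le1$ be a smallest positive entry. The other positive entries are all at least 1; let $\Sigma\ge1$ be their sum. Let $-Y$ be the sum of the negative entries, and let $\omega:=\max\{a,s\}\le1$. Because $m$ is even,
\begin{equation}\label{eq:opp}
h_m(v,-w)=\frac{v^{m+1}+w^{m+1}}{v+w}\le\max\{v,w\}^m\qquad(v,w>0).
\end{equation}
We use this to bound $B(v):=h_m(1,v)-h_m(-s,v)$:
\begin{align*}
B(v)&\ge h_m(1,v)-v^m\ge m&&\text{for }v\ge1,\\
B(a)&\ge h_m(1,a)-\omega^m,\\
B(-w)&\le\max\{1,w\}^m-w^m\le1&&\text{for }w>0.
\end{align*}
Since $\sum_jx_jB(x_j)=Q(1)-Q(-s)\le0$, it follows that $Y\ge m\Sigma+a\,(h_m(1,a)-\omega^m)$.

Let $Z$ be a linear combination of independent mean-1 exponential variables, with coefficient vector $(\x,a,-s)$. Then
\[
-\E Z=Y+s-\Sigma-2a\ge m-1+s-2a+a\,(h_m(1,a)-\omega^m).
\]
If $\omega=a$, then $h_m(1,a)-\omega^m\ge1+a$. If $\omega=s$, then $h_m(1,a)-\omega^m\ge a$. In both cases,
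\[
-\E Z\ge m-2+\omega+(1-a)^2\ge(m-1)\,\omega .
\]
Also, $\Var Z\ge1+2a^2+2s^2>3\omega^2$. As $(m-1)^2+3-(p/2)^2=\frac34(m-2)^2\ge0$, we conclude that $\E Z^2>(p\omega/2)^2$.

On the other hand, \eqref{eq:h3}, \eqref{eq:s2} and \eqref{eq:opp} give
\[
\E Z^m=m!\,\gamma\,h_m(a,-s)\le m!\,\frac p2\,\omega^m\le\Big(\frac{p\omega}2\Big)^m,
\]
where the last step is the AM--GM inequality $2\cdot3\cdots m\le(p/2)^{m-1}$. This contradicts $(\E Z^2)^{1/2}\le(\E Z^m)^{1/m}$.
\end{proof}

\subsection{The best constant.}
We now show that the remaining entries can be taken equal. The minimizer thus has the same shape as the one found in \cite{BP} on the $\ell_\infty$ sphere. In our problem, equalizing entries lowers the denominator as well as the numerator, so the convexity of $h_p$ does not suffice.

\begin{theorem}\label{thm:chs}
For every $d\ge1$ and every even $p\ge2$, the minimum in \eqref{eq:min} is attained at a vector $(1,-t,\dots,-t)$ with $t>0$. That is,
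\[
c^{\mathcal P}_{d,p}=\min_{t>0}\ \frac1{1+d\,t^p}\sum_{k=0}^p\binom{d+k-1}{k}(-t)^k .
\]
\end{theorem}

\begin{proof}
The case $d=1$ is immediate. For $p=2$, we have $2h_2(\x)-\sum_ix_i^2=(\sum_ix_i)^2$. For $(d,p)=(2,4)$, we have $2h_4(\x)-\sum_ix_i^4=(\sum_ix_i)^2\sum_ix_i^2$. In these two cases, the minimum is $1/2$, and it is attained at $t=1/d$.

There remain the cases $p=4$, $d\ge3$ and $p\ge6$, $d\ge2$. In these, $\gamma<p/2$. This is shown by the following vectors, padded with zeros:
\[
h_4(3,-1,-1,-1)=39<\frac{84}2,\qquad h_p(2,-1,-1)=\frac{2^{p+2}+3p+5}9<\frac{2^p+2}2\quad(p\ge6).
\]
By Lemma~\ref{lem:sign}, there is a minimizer $\x=(-u,\w)$ with $u>0$ and $\w\in\R^d_+\setminus\{\zero\}$. Let $a$ and $b$ be the largest and the smallest entry of $\w$, and let $\sigma:=\sum_iw_i$. Suppose, for a contradiction, that $a>b$.

\emph{First, we show that $u>\sigma$.} By \eqref{eq:h1}, \eqref{eq:s1} and \eqref{eq:s2},
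\[
h_{m+1}(\x,a,b)=h_{m+1}(\x,b)+a\,h_m(\x,a,b)=\gamma\,h_{m+1}(a,b).
\]
Removing the entry $-u$ by \eqref{eq:h1}, we get
\begin{equation}\label{eq:u}
h_{m+1}(\w,a,b)=\gamma\,\big(h_{m+1}(a,b)+u\,h_m(a,b)\big).
\end{equation}
Discarding nonnegative monomials,
\[
h_{m+1}(\w,a,b)\ge h_{m+1}(a,a,b,b)+(\sigma-a-b)\,h_m(a,a,b,b).
\]
Now $h_k(a,a,b,b)=\sum_j(j+1)(k-j+1)a^jb^{k-j}$. For $k=m$, every coefficient is at least $m+1\ge p/2$. For $k=m+1$, the two extreme coefficients equal $p$, and the others are at least $2(p-1)\ge3p/2$. The corresponding coefficients of $h_{m+1}(a,b)+(a+b)h_m(a,b)$ are 2 and 3. Therefore
\[
h_{m+1}(\w,a,b)\ge\frac p2\,\big(h_{m+1}(a,b)+\sigma\,h_m(a,b)\big).
\]
Comparing with \eqref{eq:u} and using $\gamma<p/2$, we obtain $u>\sigma$.

Put $g_k:=h_k(\w,b,-\sigma)$. By \eqref{eq:h2} and \eqref{eq:s1},
\begin{equation}\label{eq:gpos}
g_{m+1}=\gamma\,b^{m+1}+(u-\sigma)\,h_m(\w,b,-\sigma,-u)>0 .
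\end{equation}

\emph{Next, we show that $g_{m+1}\le0$.} For $k\ge2$, \eqref{eq:h1} gives
\[
g_k-\sigma^2g_{k-2}=h_k(\w,b)-\sigma h_{k-1}(\w,b)=b^k+\sum_{j=1}^kb^{k-j}\big(h_j(\w)-\sigma h_{j-1}(\w)\big).
\]
Every term of the sum is nonpositive, and the term $j=2$ is $-b^{k-2}\sum_{i<l}w_iw_l\le-b^k$. Hence $g_k\le\sigma^2g_{k-2}$. As $m+1$ is odd, it is enough to prove that $g_3\le0$ when $d\ge3$, and that $g_5\le0$ when $d=2$ (in which case $m+1\ge5$).

For $d\ge3$, \eqref{eq:h1} gives $g_3=b^3+b\,h_2(\w)-(\sigma h_2(\w)-h_3(\w))$, and
\[
\sigma h_2(\w)-h_3(\w)=\sum_{i\ne j}w_i^2w_j+2\sum_{i<j<l}w_iw_jw_l\ge(d-1)\,b\sum_iw_i^2+2b^3 .
\]
Since $h_2(\w)\le\frac{d+1}2\sum_iw_i^2\le(d-1)\sum_iw_i^2$, we get $g_3\le0$. For $d=2$, direct expansion gives
\[
g_5=h_5(a,b,b,-a-b)=3b^5-a^2b^3-2a^3b^2-a^4b\le0 .
\]

This contradicts \eqref{eq:gpos}. So $a=b$, and $\x$ is a multiple of $(1,-t,\dots,-t)$ with $t>0$. The stated formula follows from \eqref{eq:h1}, because there are $\binom{d+k-1}k$ monomials of degree $k$ in $d$ variables.
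\end{proof}

\begin{theorem}\label{thm:pow}
Let $d\ge1$, let $p\ge2$ be even, and let $0\le q_1<q_2\le p-1$. For every $f\in\mathcal P$ and every domain $K$ of dimension $d$,
\[
\rho_{q_1,q_2}(f,K)\ge R\big(\beta_{d,p}\,c^{\mathcal P}_{d,p}\big).
\]
Equality holds for $K=\Delta_d$ and $f=(x_0-t(x_1+\dots+x_d))^p$, with $t$ as in Theorem~\ref{thm:chs}.
\end{theorem}

\begin{proof}
For $f=(\mathbf c'\x)^p$, by \eqref{eq:h3}, the left side of \eqref{eq:c} is $p!\,h_p(\mathbf c'\bv_0,\dots,\mathbf c'\bv_d)$. So \eqref{eq:c} holds with $c=c^{\mathcal P}_{d,p}$, and it extends to sums by linearity. Theorem~\ref{thm:chs} gives equality for the stated function and $\bv_i=\e_i$. Apply Corollary~\ref{cor:red}.
\end{proof}

Because $\beta_{d,2}=2/(d+2)$ and $c^{\mathcal P}_{d,2}=1/2$, Theorems~\ref{thm:pow} and~\ref{thm:three} take a simple form for quadratic costs.

\begin{corollary}
Let $f(\x)=\x'\mathbf A\x$, with $\mathbf A$ positive semidefinite, and let $K$ be a domain of dimension $d$. Then $\rho(f,K)\ge1/(d+2)^2$. If, in addition, $\mathbf A$ has nonnegative entries and $K\subset\R^n_+$, then $\rho(f,K)\ge2/((d+1)(d+2))$. Both bounds are attained.
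\end{corollary}

\section{The dependence on the dimension}\label{sec:asy}

For even $p$, let $T_p(s):=\sum_{k=0}^p(-s)^k/k!=\E(\xi_0-s)^p/p!$, and let $\kappa_p:=\min_sT_p(s)>0$.

\begin{corollary}\label{cor:asy}
Fix $p$, $q_1$ and $q_2$. As $d\to\infty$, the minimum of $\rho_{q_1,q_2}(f,K)/(q_2-q_1)$ over $f\in\mathcal F$ and domains of dimension $d$ is asymptotic to
\[
\frac{\Gamma(p+1)}{d^p}\ \text{ for }\mathcal A,\qquad
\frac{p!\,\kappa_p}{d^p}\ \text{ for }\mathcal P,\qquad
\frac{(\ln d)^p}{d^{p+1}}\ \text{ for }\mathcal M,\qquad
\frac{(\ln d)^p}{2^p\,d^{p+1}}\ \text{ for }\mathcal E .
\]
The same is true of the infimum over full-dimensional simplices $K\subset\R^d_+\setminus\{\zero\}$.
\end{corollary}

\begin{proof}
We have $\beta_{d,p}\sim\Gamma(p+1)d^{1-p}$, and $R(\alpha)\sim(q_2-q_1)\alpha/d$ when $d\to\infty$ and $\alpha\to0$. It remains to estimate the constants $c^{\mathcal F}_{d,p}$.

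For $X=\max_i\xi_i$ and $s\ge0$, we have $\Pr[|X-\ln(d+1)|>s]\le e^{-s}+\exp(-e^s)$. Hence $X/\ln d\to1$ in $L_p$, which settles $\mathcal M$.

For $\mathcal E$ and $0\le t\le1$, the formula $N_t(\bm\xi)=\max_i|(1+t)\xi_i-tG|$ gives
\[
\tfrac12(X-\xi_0)\le N_t(\bm\xi)\le\max\{(1+t)X-tG,\ tG\}.
\]
By the law of large numbers, $G/d\to1$ in $L_p$. Take $t=(\ln d)/(2d)$ in the upper bound. After division by $\ln d$, both bounds tend to $1/2$ in $L_p$, which settles $\mathcal E$.

For $\mathcal P$, substitute $t=s/d$ in Theorem~\ref{thm:chs}. For fixed $s>0$, the quotient tends to $T_p(s)$. The minimum of $T_p$ is attained at a positive $s$, so $\limsup c^{\mathcal P}_{d,p}\le\kappa_p$. Conversely, by \eqref{eq:h3} and Jensen's inequality, the numerator is at least $T_p(s)$. Therefore
\[
\frac1{c^{\mathcal P}_{d,p}}\le\frac1{\kappa_p}+d^{1-p}\sup_s\frac{s^p}{T_p(s)},
\]
and the supremum is finite. Thus $c^{\mathcal P}_{d,p}\to\kappa_p$.

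For the last statement, let $d\ge2$ and $K:=\conv\{\zero,\e_1,\dots,\e_d\}\subset\R^d$. Let $f$ be the extremal function for dimension $d-1$, which has $d$ variables. The vertex $\zero$ contributes to neither side of \eqref{eq:c}, so $\alpha(f,K)=\beta_{d,p}\,c^{\mathcal F}_{d-1,p}$. By the estimates above, $c^{\mathcal F}_{d-1,p}/c^{\mathcal F}_{d,p}\to1$. A small translation moves $K$ into the open orthant and changes $\alpha$ arbitrarily little.
\end{proof}

The last construction loses nothing for $\mathcal A$, or for $\mathcal P$ with $p=2$, because those constants do not depend on $d$. (For $d=1$, use $x^p$ on $[0,1]$ and $x^2$ on $[-1,1]$.)

Padding with zeros shows that $c^{\mathcal P}_{d,p}$ is nonincreasing in $d$. So $\kappa_p$ is the best constant in \eqref{eq:hunter} that is valid for every number of variables. We have $\kappa_4\approx0.2704$ and $\kappa_6\approx0.1493$, where \eqref{eq:hunter} has $1/8$ and $1/48$. The gain grows faster than exponentially in $p$, because $\kappa_p\ge e^{-p-1}$. Indeed, $T_p(s)\ge\E(\xi_0-s)_+^p/p!=e^{-s}$ for $s\ge0$, and $T_p(s)\ge(s-1)^p/p!\ge1$ for $s\ge p+1$.

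\section{Convex functions that are not homogeneous}\label{sec:gen}

The contrast between powers and exponentials in \cite{LSS} is an instance of a general dichotomy.

\begin{theorem}\label{thm:dich}
Let $f$ be nondecreasing on $C$ and positive on $C\setminus\{\zero\}$. Suppose that, for some $r>1$, we have $f(t\x)\le t^rf(\x)$ for all $\x\in C$ and $t\in[0,1]$. Fix $d$ with $1\le d\le\dim C$. Then $\rho(f,K)$ is bounded away from zero over the domains of dimension $d$ if and only if there is a $p\ge r$ with
\begin{equation}\label{eq:growth}
f(t\x)\ge t^pf(\x)\qquad\text{for all }\x\in C,\ t\in[0,1].
\end{equation}
In that case,
\[
\rho(f,K)\ge\frac{r-1}{(d+r+1)/(\beta_{d,p}\,c^{\mathcal M}_{d,p})-(d+2)} .
\]
\end{theorem}

\begin{proof}
Write $\alpha:=\alpha(f,K)$. Inserting $0\le f(z\x)\le z^rf(\x)$ in Proposition~\ref{prop:vol}, we get
\begin{equation}\label{eq:sand}
\frac{r-1}{(d+r+1)/\alpha-(d+2)}\le\rho(f,K)\le\alpha .
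\end{equation}
Assume \eqref{eq:growth}. With $X$ and $I$ as in the proof of Theorem~\ref{thm:three}, we have $f(\sum_i\lambda_i\bv_i)\ge(X/G)^pf(\bv_I)$. The index $I$ is independent of $X/G$, and $\E(X/G)^p=\beta_{d,p}c^{\mathcal M}_{d,p}$ by Lemma~\ref{lem:dir}. So Lemma~\ref{lem:red} and \eqref{eq:sand} give the stated bound.

Conversely, suppose that $\rho(f,K)\ge\rho_0>0$ for all domains of dimension $d$. Given $\x\in C\setminus\{\zero\}$, extend it to linearly independent vectors $\x,\bv_2,\dots,\bv_d\in C$. Apply \eqref{eq:sand} to $\conv\{\x,\zero,\epsilon\bv_2,\dots,\epsilon\bv_d\}$, and let $\epsilon\to0$. For every $\tau\in(0,1)$, we get
\[
\frac{\rho_0}{d+1}\le\frac{\E f(\lambda_0\x)}{f(\x)}\le\frac{f(\tau\x)}{f(\x)}+(1-\tau)^d .
\]
Put $D:=2(d+1)/\rho_0$, and choose $\tau$ with $(1-\tau)^d=1/D$. Then $f(\x)\le Df(\tau\x)$ on $C$. By convexity, the right derivative of $\varphi(t):=f(t\x)$ satisfies
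\[
t\,\partial_+\varphi(t)\le\frac{\varphi(t/\tau)-\varphi(t)}{1/\tau-1}\le p\,\varphi(t),\qquad\text{where }p:=\max\Big\{r,\frac{D-1}{1/\tau-1}\Big\}.
\]
So $t^{-p}\varphi(t)$ is nonincreasing for $t>0$, which gives \eqref{eq:growth}.
\end{proof}

Adding a linear function to $f$ shears $S^0_f(K)$ and $S^*_f(K)$, and so preserves their volumes. Thus the cost $b^x-1$, $b>1$, of \cite{LSS} may be replaced by $b^x-1-x\ln b$. On $\R_+$, this function satisfies the hypotheses with $r=2$, and it violates \eqref{eq:growth} for every $p$.

Finally, when the operating range includes the origin, there is an upper bound that holds for every convex cost and in every dimension.

\begin{theorem}
If $\zero\in K$, then $\vol S^0_f(K)\le2\vol S^*_f(K)$. For every $d$, the factor 2 is best possible.
\end{theorem}

\begin{proof}
Polar coordinates in the span of $K$ give a measure $\nu$, on the far endpoints $\bv$ of the maximal segments $[\zero,\bv]\subseteq K$, such that $\int_Kg=\iint_0^1g(t\bv)\,t^{d-1}dt\,d\nu(\bv)$ for every integrable $g$. Fix $\bv$, and put
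\[
\eta(t):=\mu(t\bv)-tf(\bv),\qquad \psi(t):=tf(\bv)-f(t\bv).
\]
Both are nonnegative on $[0,1]$. Also, $z\mu(t\bv)-f(zt\bv)=z\eta(t)+\psi(zt)$. By Proposition~\ref{prop:vol}, the contributions of $\bv$ to $\vol S^*_f(K)$ and $\vol S^0_f(K)$ are, respectively,
\[
\frac1{d+2}\int_0^1t^{d-1}(\eta+\psi)\,dt\qquad\text{and}\qquad
\frac1{d+2}\int_0^1t^{d-1}\eta\,dt+\int_0^1t^{d-1}(1-t)\,\psi\,dt .
\]
The function $\psi$ is concave with $\psi(1)=0$, so $\psi(t)/(1-t)$ is nondecreasing. Under the probability density proportional to $t^{d-1}(1-t)$, the decreasing function $1-t$ has mean $2/(d+2)$. Chebyshev's integral inequality therefore gives
\[
\int_0^1t^{d-1}(1-t)\,\psi\,dt\le\frac2{d+2}\int_0^1t^{d-1}\psi\,dt ,
\]
and the bound follows.

For sharpness, take $K=\conv\{\zero,\e_1,\dots,\e_d\}$ and $f=(\sum_ix_i-\epsilon)_+$, with $0<\epsilon<1$. Then $\eta=0$, and $\psi(t)/\epsilon\to1-t$ boundedly on $(0,1]$ as $\epsilon\to0$. In the limit, Chebyshev's inequality is an equality.
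\end{proof}

\section{Concluding remarks}\label{sec:conc}

For each of the four classes, the perspective relaxation removes a fraction of the na\"{\i}ve relaxation that is bounded below in terms of $d$ and $p$ alone, and we have found the best such bound. The bounds decay polynomially in $d$. So, measured by volume, the guaranteed benefit of a conic formulation is greatest when each indicator controls few variables. These are worst-case geometric statements, and we have not tested their bearing on solver performance.

Two questions remain. First, for fixed $d$ and full-dimensional domains, we have in general located the least value of $\alpha$ for $\mathcal M$, $\mathcal E$ and $\mathcal P$ only between $\beta_{d,p}c^{\mathcal F}_{d,p}$ and $\beta_{d,p}c^{\mathcal F}_{d-1,p}$. Second, the proof of Theorem~\ref{thm:chs} uses polynomial identities. We do not know the extremal costs among the sums $\sum_k|\mathbf c_k'\x|^p$ when $p$ is not an even integer, although the bound for $\mathcal E$ applies to them.

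\begin{thebibliography}{99}

\bibitem{BP}
Brazitikos, S., Pandis, C.: Sharp inequalities for symmetric polynomials, Hunter's conjecture, and moments of exponential random variables. arXiv:2512.12254 (2025)

\bibitem{FG}
Frangioni, A., Gentile, C.: Perspective cuts for a class of convex 0--1 mixed integer programs. Mathematical Programming \textbf{106}(2), 225--236 (2006)

\bibitem{GV}
Garcia, S.R., Vol\v{c}i\v{c}, J.: A noncommutative generalization of Hunter's positivity theorem. arXiv:2503.12376 (2025)

\bibitem{GL}
G\"unl\"uk, O., Linderoth, J.: Perspective reformulations of mixed integer nonlinear programs with indicator variables. Mathematical Programming \textbf{124}, 183--205 (2010)

\bibitem{Hunter}
Hunter, D.B.: The positive-definiteness of the complete symmetric functions of even order. Mathematical Proceedings of the Cambridge Philosophical Society \textbf{82}, 255--258 (1977)

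\bibitem{LM}
Lee, J., Morris Jr., W.D.: Geometric comparison of combinatorial polytopes. Discrete Applied Mathematics \textbf{55}(2), 163--182 (1994)

\bibitem{LSS}
Lee, J., Skipper, D., Speakman, E.: Gaining or losing perspective. Journal of Global Optimization (2022). arXiv:2001.01435

\bibitem{LSSX}
Lee, J., Skipper, D., Speakman, E., Xu, L.: Gaining or losing perspective for piecewise-linear under-estimators of convex univariate functions. Journal of Optimization Theory and Applications (2023). arXiv:2009.07178

\bibitem{TRX}
Tawarmalani, M., Richard, J.-P.P., Xiong, C.: Explicit convex and concave envelopes through polyhedral subdivisions. Mathematical Programming \textbf{138}, 531--577 (2013)

\bibitem{XLs}
Xu, L., Lee, J.: Gaining or losing perspective for convex multivariate functions on a simplex. Journal of Global Optimization (2024). arXiv:2201.07150

\bibitem{XLb}
Xu, L., Lee, J.: Gaining or losing perspective for convex multivariate functions on box domains. Mathematical Programming (2025). doi:10.1007/s10107-024-02087-y, arXiv:2404.07010

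\end{thebibliography}

\end{document}
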